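# Trimmed outliers are not forgotten: the breakdown point of gradient descent on the augmented trimmed loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether the robustness of variation-regularized trimmed regression survives its optimization. Okuno and Yagishita showed that a global minimizer retaining $h$ of $n$ samples tolerates $n-h$ outliers. They proposed stochastic gradient–supergradient descent (SGSD) on an augmented loss to compute it. We show that the algorithm, with its auxiliary variables started at zero, can have a much smaller breakdown point, governed by the regularization parameter $\lambda$. For a quadratic penalty of order $k>J/2$ in dimension $J$, a fraction $O(\lambda^{1/(2k+J-1)})$ of outliers breaks down every sufficiently rich basis function model. The same fraction causes an error growing with the width in the gradient flow of fully trained neural networks. For linear splines we determine the threshold: it is asymptotically $(2-\sqrt2)\sqrt\lambda$, at every trimming level. A data-dependent start of the auxiliary variables prevents breakdown, but we prove that it can be inconsistent even without outliers.

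## 1 Introduction

Flexible regression models can fit outliers as easily as the signal. A classical defense is the trimmed loss (Rousseeuw, 1984), which counts only the $h$ smallest squared residuals. Okuno and Yagishita (2023) combined it with higher-order variation regularization (HOVR) and proved two guarantees. First, the higher-order variation (HOV) of a global minimizer stays bounded when up to $n-h$ samples are replaced. Second, their algorithm SGSD drives a criticality measure of an augmented and regularized trimmed loss (ARTL) to zero.

These guarantees concern different objects, since a critical point need not be a global minimizer. We therefore ask: **what is the breakdown point of the function that SGSD actually computes?**

Two features of ARTL make the question delicate. ARTL attaches an auxiliary variable $\xi_i$ to each sample and trims these variables in place of the residuals. When they start at zero, the model first moves toward a least squares fit of all the data, outliers included. Moreover, at equilibrium a retained sample keeps its place until its residual is *twice* that of a trimmed sample. An outlier can thus decide which clean samples are discarded, and that decision can persist after the outlier itself has been trimmed.

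We show that these effects can remove most of the robustness of the minimizer. Theorem 2 gives a bound in every dimension, for basis function models and for neural networks. Theorem 3 gives matching finite-sample bounds for linear splines. With $n=100$, $h=90$ and $\lambda=10^{-3}$, three outliers break down the spline algorithm, whereas the minimizer tolerates ten.

Finally, we examine remedies. Initializing $\xi$ optimally restores the breakdown point, but Theorem 4 shows that a bias of constant order can remain even on clean Gaussian data. Theorem 5 shows that a first-order penalty of sufficiently high power protects all critical points of all multi-layer perceptrons.

### 1.1 Related works

We review earlier work on ARTL, on the robustness of algorithms, and on the tools used in the proofs.

#### Works related to ARTL

Alfons et al. (2013) computed the breakdown point of sparse least trimmed squares, and Okuno and Yagishita (2023) adapted their argument to HOVR. Both results concern global minimizers. The auxiliary variables resemble the mean shifts of She and Owen (2011). The present reformulation is due to Yagishita (2024), who proved for linear models that a proximal gradient method converges to a local minimizer. These convergence results do not identify the limit or bound its sensitivity to outliers.

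#### Works related to the robustness of algorithms

Hawkins and Olive (2002) showed that resampling algorithms need not inherit the properties of the robust estimators they approximate. Zhu et al. (2020) studied stationary points of a robust mean estimation problem and found a threshold of $1/3$. Werner (2022) defined a breakdown point through the weights visited during network training, and gave the value $(n-h+1)/n$ for backpropagation with trimmed gradients. To our knowledge, neither a threshold that vanishes with a smoothing parameter nor the bias in Theorem 4 has been established before.

#### Works related to the proofs

We borrow three familiar ideas. The hidden layers of a wide network move little while its output layer is fitted (Chizat et al., 2019). Cooperative linear systems preserve order (H. L. Smith, 1995). Elliptic equations can be estimated by summing over level sets (Talenti, 1976).

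## 2 Breakdown of the Training Algorithm

Section 2.1 recalls ARTL and SGSD, and Section 2.2 defines the breakdown point of the algorithm. Section 2.3 treats general models and Section 2.4 treats linear splines. Section 2.5 transfers the results from continuous time to the stochastic iteration.

### 2.1 ARTL and SGSD

Let $\Omega=[0,1]^J$, let $Z=\{(x_i,y_i)\}_{i=1}^n\subset\Omega\times\mathbb R$, and put $r_i(\theta)=y_i-f_\theta(x_i)$. For $h<n$, let $T_h(r)$ be $1/n$ times the sum of the $h$ smallest $r_i^2$. For $k\ge1$ and $q\ge2$, the HOV is
$$C_{k,q}(f)=\sum_{\boldsymbol i}w_{\boldsymbol i}\int_\Omega|\partial_{i_1}\cdots\partial_{i_k}f|^q\,\mathrm dx,\qquad w_{\boldsymbol i}\ge0 .$$
We assume $w_{(j,\dots,j)}>0$ for every $j$, as in the experiments of Okuno and Yagishita (2023). With $|\cdot|$ the Euclidean norm, ARTL is
$$F(\theta,\xi)=\frac1n|r(\theta)-\xi|^2+T_h(\xi)+\lambda C_{k,q}(f_\theta).$$
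Its minimum over $\xi\in\mathbb R^n$ is the regularized trimmed loss $\frac12T_h(r(\theta))+\lambda C_{k,q}(f_\theta)$.

Let $\mathcal A(\xi)$ be the set of minimizers of $\sum_ia_i\xi_i^2$ over $a\in[0,1]^n$ with $\sum_ia_i=h$. If $\tau$ is the $h$th smallest $|\xi_i|$, then $a_i=1$ when $|\xi_i|<\tau$, and $a_i=0$ when $|\xi_i|>\tau$. Consider the *SGSD flow*
$$
\begin{aligned}
\dot\theta&=\sum_i(r_i-\xi_i)\nabla_\theta f_\theta(x_i)-\frac{n\lambda}2\nabla_\theta C_{k,q}(f_\theta),\\
\dot\xi_i&=r_i-(1+a_i)\xi_i,\qquad a\in\mathcal A(\xi).
\end{aligned}\tag{1}
$$
An SGSD step with learning rate $\omega_t$ is exactly an Euler step of length $2\omega_t/n$ for (1), with the integral in the HOV replaced by a Monte Carlo average. The critical points of ARTL are the equilibria of (1). They satisfy
$$\xi_i=r_i/(1+a_i),\tag{2}$$
which is the source of the factor two mentioned above.

We use standard facts about differential inclusions (Aubin and Cellina, 1984). The right side of (1) is upper semicontinuous with compact convex values, so solutions exist. Locally uniform limits of solutions, or of Euler polygons with vanishing steps and accumulated errors, are again solutions. This remains true when the responses vary and converge. The chain rule for convex functions gives $\dot F=-\frac2n|(\dot\theta,\dot\xi)|^2$ almost everywhere. Hence solutions are global and their limit points are critical.

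Okuno and Yagishita (2023) leave the initial point unspecified. We consider two natural choices: the *cold start* $\xi^{(0)}=0$, and the *warm start* $\xi^{(0)}\in\arg\min_\xi F(\theta^{(0)},\xi)$ used by Yagishita (2024). The rest of this section concerns the cold start.

### 2.2 Algorithmic breakdown point

We apply the HOV-based notion of breakdown to the long-run output of training.

**Definition 1.** Fix $\theta^{(0)}$. The *algorithmic breakdown point* is
$$\mathcal E^{\rm alg}(Z)=\min\Big\{\frac mn\ \Big|\ \sup\ \limsup_{t\to\infty}C_{k,q}(f_{\theta(t)})=\infty\Big\}.$$
The supremum is over all replacements of $m$ responses in $Z$ and all resulting solutions of (1).

A large transient does not count as breakdown. Our upper bounds will hold for every solution of (1), and they remain valid if covariates may be replaced too. For comparison, the proof of Theorem 3 of Okuno and Yagishita (2023) shows that, in any model containing the zero function, every global minimizer satisfies
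$$C_{k,q}(f_{\hat\theta})\le\frac1{2n\lambda}\sum_iy_i^2\qquad\text{when }m\le n-h.\tag{3}$$
Here the $y_i$ are the original responses.

### 2.3 Basis function models and neural networks

Our first result shows that the algorithmic breakdown point vanishes with $\lambda$, whatever fraction of the data is trimmed.

**Theorem 2.** Let $q=2$ and $2k>J$. Suppose that, as $n\to\infty$, the empirical distribution of the covariates converges weakly to the uniform distribution and $h/n\to\kappa\in(0,1)$. There are $c_0,\lambda_0>0$, depending only on $J$, $k$, $\kappa$ and the weights $w_{\boldsymbol i}$, such that the following hold for $0<\lambda<\lambda_0$ and
$$\epsilon=c_0\lambda^{1/(2k+J-1)}.$$

(i) Let $\phi_1,\phi_2,\ldots\in C^k(\Omega)$ be linearly independent, with span dense in the Sobolev space $H^k(\Omega)$. Let $f_\theta=\sum_{l\le L}\theta_l\phi_l$ and $\theta^{(0)}=0$. Then $\mathcal E^{\rm alg}(Z)\le\epsilon$ for all sufficiently large $L$ and $n$.

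(ii) Let $f_\theta$ be a sigmoid or tanh multi-layer perceptron, with all parameters trained and with $L$ units in its last hidden layer. Initialize any earlier layers at fixed values with injective weight matrices. Draw the incoming parameter vectors of the $L$ units independently from a fixed distribution of full support, and start the output layer at zero.

There are $c>0$ and $n_0$ such that the following holds with probability tending to one as $L\to\infty$. If $n\ge n_0$ and $\max_i|y_i|\le c\sqrt L$, one can replace at most $\epsilon n$ responses so that every solution of (1) satisfies, for all large $t$,
$$C_{k,2}(f_{\theta(t)})\ge cL,\qquad f_{\theta(t)}\ge c\sqrt L\ \text{ on a set of volume greater than }1-\kappa .$$

See Supplement A.1 for the proof. The contamination in (ii) does not depend on the random initial weights. Its effect grows without bound with the width, whereas the bound (3) is independent of the architecture. In both parts, all but a bounded number of the samples that end up trimmed are clean.

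### 2.4 Exact threshold for linear splines

Let $J=k=1$, $q=2$, $w_1=1$ and $x_i=(i-\frac12)/n$. Let $f_\theta$ interpolate the values $\theta_i$ at $x_i$ linearly and be constant beyond the extreme knots. Take $\theta^{(0)}=0$. Put $\gamma=2\lambda n^2$, define $\beta>0$ by $\cosh\beta=1+1/(2\gamma)$, and set
$$\Gamma(m)=2m\sinh\beta\,\coth\{(h-m)\beta\}+\frac{m^2}\gamma,\qquad1\le m<h .$$
This is an increasing function of $m$.

**Theorem 3.** For any original responses:

(i) if $\Gamma(m)<1$ and $m\le n-h$, then $\mathcal E^{\rm alg}(Z)>m/n$;

(ii) if $\Gamma(m)>1$, then $\mathcal E^{\rm alg}(Z)\le(m+1)/n$.

See Supplement A.2 for the proof. The proof of (i) bounds all critical points, so it applies to every initialization. In (ii), $m$ outliers create a bad local minimizer and one more steers the algorithm into it. Thus one additional outlier is as powerful as control of the initial point, except possibly when $\Gamma(m)=1$.

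For $n=100$, $h=90$ and $\lambda=10^{-3}$, we have $\gamma=20$, $\sinh\beta=0.225$ and $\Gamma(2)>1.1$. Three outliers therefore suffice. For large samples, $n\beta\to1/\sqrt{2\lambda}$ gives the following.

**Corollary 1.** Let $h/n\to\kappa\in(0,1)$, and let $\epsilon_\lambda\in(0,\kappa)$ solve
$$\frac{2\epsilon}{\sqrt{2\lambda}}\coth\frac{\kappa-\epsilon}{\sqrt{2\lambda}}+\frac{\epsilon^2}{2\lambda}=1 .$$
If $\epsilon_\lambda<1-\kappa$, then $\mathcal E^{\rm alg}(Z)\to\epsilon_\lambda$. Moreover, $\epsilon_\lambda<(2-\sqrt2)\sqrt\lambda$ for every $\lambda$, and
$$\epsilon_\lambda\sim(2-\sqrt2)\sqrt\lambda\qquad(\lambda\to0).$$

### 2.5 From the flow to SGSD

For basis function models, neither Monte Carlo noise nor a different fixed initial point prevents the breakdown.

**Corollary 2.** In the setting of Theorem 2(i) or Theorem 3(ii), fix $\varepsilon>0$ and any initial point $(\theta^{(0)},\xi^{(0)})$ independent of the responses. There is $\delta>0$ with the following property. Suppose that $\sum_t\omega_t=\infty$ and $\sum_t\omega_t^2<\delta$, with arbitrary Monte Carlo batch sizes. For every $B>0$, the stated number of outliers can make SGSD converge, with probability at least $1-\varepsilon$, to a strict local minimizer of ARTL whose HOV exceeds $B$.

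See Supplement A.3 for the proof. The learning rates do not depend on $B$.

## 3 Remedies and Their Limits

Section 3.1 considers the warm start, and Section 3.2 considers a stronger penalty.

### 3.1 Warm start and persistent bias

With a warm start and $m\le n-h$, the initial value of $F$ is bounded in terms of the original data and $\theta^{(0)}$. Since $F$ decreases along (1), the flow then tolerates $n-h$ outliers in any model.

The factor two in (2) remains, however. Its effect is visible already in the constant model $f_\theta\equiv\theta$, where the HOV vanishes and SGSD has no Monte Carlo noise.

**Theorem 4.** In the constant model, let $y_1<\dots<y_n$ and $0<\omega_t\le1/4$. Let $j\ge1$ satisfy $j+h<n$, and let $\mu$ be the mean of $y_{j+1},\dots,y_{j+h}$. Suppose that
$$y_{j+h}-\mu<2(\mu-y_j).\tag{4}$$
Then the SGSD iterates satisfy $\theta^{(t)}>\mu$ for all $t\ge2$ in each of the following cases:

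(i) the start is cold and $y_n$ is sufficiently large, with everything else fixed;

(ii) the start is warm and $\theta^{(0)}>\max\{\mu,(y_j+y_{j+h})/2\}$.

See Supplement A.4 for the proof. Consider standard normal data with $h/n\to0.9$ and $j/n\to0.099$. Then $y_j$, $y_{j+h}$ and $\mu$ converge to approximately $-1.2873$, $3.0902$ and $0.1898$. Condition (4) becomes $2.900<2.954$, which gives the following.

**Corollary 3.** Let the clean responses be independent $N(0,\sigma^2)$, let $h/n\to0.9$, and let $0<\omega_t\le1/4$. With probability tending to one, $\theta^{(t)}>0.189\,\sigma$ for all $t\ge2$ in each of the following cases:

(i) the start is cold and there is a single sufficiently large outlier;

(ii) the start is warm, $\theta^{(0)}\ge\sigma$, and there are no outliers.

The exact least trimmed squares estimator is consistent in this model (Rousseeuw and Leroy, 1987). The bias comes from the augmentation. Without the factor two, (4) would require the mean of the retained normal observations to exceed the midpoint of their range asymptotically, and this excludes a positive limit for $\mu$.

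### 3.2 A penalty that protects every critical point

The constructions in Section 2 use the fact that loss and penalty are both quadratic, so that a bad local minimizer can be rescaled without bound. A higher power prevents this.

**Theorem 5.** Let $k=1$, $q>\max\{2,J\}$, $m\le n-h$ and $m<h/3$. Then $C_{1,q}(f_\theta)$ and $\sup_\Omega|f_\theta|$ are bounded uniformly over all replacements of $m$ samples, all multi-layer perceptrons with smooth activation, and all critical points of ARTL.

See Supplement A.5 for the proof. When $h>3n/4$, the critical points therefore tolerate the full $n-h$ outliers.

## 4 Conclusion

We studied the robustness of the function computed by SGSD. From a cold start with a quadratic penalty of order $k>J/2$, the breakdown point of a rich basis function model vanishes with $\lambda$. For linear splines it is asymptotically $(2-\sqrt2)\sqrt\lambda$. A warm start prevents breakdown of the flow but can leave a permanent bias, and a first-order penalty of higher power keeps all critical points bounded.

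We do not claim that the exponent in Theorem 2 is optimal for general $k$ and $J$. Our neural network result concerns the flow and growing width. Adaptive methods such as Adam, which Okuno and Yagishita (2023) used in their experiments, are not covered.

## Supplementary Materials

## A Detailed Proofs

### A.1 Proof of Theorem 2

Write $C=C_{k,2}$, and let $x^1$ be the first coordinate of $x$. We construct a function $g$ and contaminate the data so that training quickly approaches a large multiple of $g$ and then stays near it.

**Step 1: the target function.** In this step, implicit constants depend only on $J$, $k$, $\kappa$ and the weights. Define $s$ by $\lambda=\eta^2s^{2k+J-1}$, where the small constant $\eta\le1$ is chosen below. Take $\lambda_0$ so that $s<\kappa/4$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Let $g(x)=G(x^1)$, where $G=0$ on $[0,\kappa-3s]$ and
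$$G^{(k)}(z)=s^{-k}\chi\Big(\frac{z-\kappa+3s}s\Big)\chi\Big(\frac{1-z}s\Big).$$
Put $D=\{x^1\le\kappa-2s\}\cup\{x^1\ge1-s\}$. Let $d=0$ on $D$, and $d(x)=x^1-\kappa+2s$ elsewhere. With $c_1=4^{-k}/k!$,
$$g\ge c_1(1+d/s)^k\ \text{ off }D,\qquad C(g)\gtrsim s^{-2k}.$$
Since $G^{(k)}$ has compact support in $(0,1)$, integration by parts gives, for $u\in H^k(\Omega)$,
$$\lambda C(g+u)-\lambda C(g)=\int\rho u+\lambda C(u),\qquad\rho=2\lambda w_{(1,\dots,1)}(-1)^kG^{(2k)}(x^1).\tag{5}$$
The function $\rho$ is supported in $D\cap\{x^1>\kappa-3s\}$. It satisfies $|\rho|\lesssim\lambda s^{-2k}\le\eta^2$ and
$$0<R^2:=\int\rho^2\lesssim\lambda^2s^{1-4k}.$$

Let $\|u\|_\lambda^2=\int_Du^2+\lambda C(u)$. On a cube, the $L^2$ norms of $u$ and its pure $k$th derivatives control the $H^k$ norm (K. T. Smith, 1961). Functions with $C(u)=0$ are polynomials. By Rellich's theorem, the $L^2$ norm of $u$ may therefore be taken over any fixed slab of the cube. In particular, $\|\cdot\|_\lambda$ is equivalent to the $H^k$ norm.

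Every $x$ lies in a cube in $\Omega$ of side comparable to $s+d(x)$ that has a boundary slab of relative width $\kappa/3$ inside $D$. The rescaled Sobolev inequality and $\lambda\le s^{2k}$ give
$$u(x)^2\lesssim(s+d)^{-J}\int_Du^2+(s+d)^{2k-J}C(u)\lesssim\lambda^{-1}(s+d)^{2k-J}\|u\|_\lambda^2 .$$
Thus $\|u\|_\lambda\le6R$ implies $|u|\lesssim\eta(1+d/s)^k$ and $C(u)\lesssim\eta^2C(g)$. Fix $\eta$ so small that $\|u\|_\lambda\le6R$ implies
$$|u|\le\frac g4\ \text{ off }D,\qquad|\rho|+|u|\le\frac{c_1}8\ \text{ on }\{d\le2s\},\qquad C(u)\le\frac{C(g)}4.\tag{6}$$
From now on $\lambda$ is fixed, and constants may depend on it.

**Step 2: the contamination.** Form a set $K$ of $h$ indices by taking those with $x_i^1\ge1-s$ and then those with the smallest $x_i^1$. For large $n$, the set $K$ contains every index with $x_i\in D$, and $d(x_i)\le2s$ on $K$. The measure $\frac1n\sum_{i\notin K}\delta_{x_i}$ converges weakly to Lebesgue measure on $\{\kappa-s<x^1<1-s\}$.

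Partition this slab into a fixed number of small boxes. In each box choose one index outside $K$, and call it a *decoy*. For a scale $Y>0$, the new responses are $Y\tilde y_i$, where:

- $\tilde y_i=g(x_i)+\rho(x_i)$ if $i\in K$ and $x_i^1>\kappa-3s$;
- $\tilde y_i=n\int_{\rm box}g$ if $i$ is the decoy of that box;
- $\tilde y_i=y_i/Y$ otherwise.

At most $4sn$ responses change when $n$ is large. This determines $c_0$.

Identify functions with their vectors of values at the $x_i$. Write $\tilde y-g=\bar\rho+v$, with $\bar\rho$ supported on $K$ and $v$ on its complement. Let $\langle\cdot,\cdot\rangle_n$ be the Euclidean inner product divided by $n$, with norm $\|\cdot\|_n$. A subscript $K$ sets the entries outside $K$ to zero.

The unit ball of $H^k(\Omega)$ is relatively compact in the uniform norm. Given $\delta\in(0,1]$, we can therefore take the boxes small, and then $n$ and $Y/\max_i|y_i|$ large, so that $\max_i|y_i|/Y\le\delta$ and, for all $u\in H^k(\Omega)$,
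$$
\begin{gathered}
|\langle v,u\rangle_n|\le\delta\|u\|_\lambda,\qquad\Big|\langle\bar\rho,u\rangle_n-\int\rho u\Big|\le\delta\|u\|_\lambda,\\
\|u_K\|_n^2+\lambda C(u)\ge\tfrac12\|u\|_\lambda^2,\qquad\|\bar\rho\|_n^2\le2R^2 .
\end{gathered}\tag{7}
$$
The first inequality holds because the decoys and $\frac1n\sum_{i\notin K}g(x_i)u(x_i)$ give two approximations of the same integral.

**Step 3: a Lyapunov function.** Put $u=f_\theta/Y-g$ and $\zeta=\xi/Y-(1-e^{-t})v$. Then
$$(r-\xi)/Y=\bar\rho-u-\zeta+e^{-t}v,\qquad\dot\zeta_i=\bar\rho_i-u(x_i)-\zeta_i-a_i\xi_i/Y .$$
Define
$$H=\|\bar\rho-u-\zeta\|_n^2+\|\zeta_K\|_n^2+\lambda C(g+u)-\lambda C(g)-2e^{-t}\langle v,u\rangle_n .$$
The difference $F-Y^2H$ does not depend on $\theta$. Hence $\dot\theta=-\frac n2Y^2\nabla_\theta H$, and
$$\dot H=-\frac{2|\dot\theta|^2}{nY^2}-2\langle\bar\rho-u-\zeta-\zeta_K,\dot\zeta\rangle_n+2e^{-t}\langle v,u\rangle_n.\tag{8}$$
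When $a=1_K$, the middle term is $-2\|\dot\zeta\|_n^2\le0$. The first two terms of $H$ sum to at least $\frac12\|\bar\rho-u_K\|_n^2$, so (5) and (7) give
$$H\ge\tfrac14\|u\|_\lambda^2-3\delta\|u\|_\lambda.\tag{9}$$

**Step 4: a short initial interval.** The constants $M,M_1,\dots,M_5$ below do not depend on $\delta$, $n$, $Y$ or the model. Initially $u=-g$ and $\zeta=0$, so $H(0)\le M_1$. Choose $M>\max\{\|g\|_\lambda,6R\}$ with $M^2/4-3M>M_1+1+2M$.

As long as $\|u\|_\lambda\le M$, all samples other than decoys have $|r_i|/Y\le M_2$. The decoys have $r_i/Y>2M_2$ for large $n$. By (1),
$$\xi_i(t)=\int_0^t\exp\Big\{-\int_{t'}^t(1+a_i)\Big\}\,r_i(t')\,\mathrm dt'.\tag{10}$$
Thus $|\xi_i|/Y\le M_2(1-e^{-t})$ for the other samples, and the decoys exceed this bound for $t>0$. Every decoy therefore has $a_i=0$. It follows that $|\dot\zeta_i|\le M_3$ for all $i$, and that the middle term of (8) is at most $M_4$ for $t\le1$.

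Choose $t_1\in(0,1]$ with $M_3t_1\le R/10$ and $M_4t_1\le\min\{1,R^2\}$. Then choose
$$\delta\le\min\{1,\ R/10,\ R^2/(2M),\ c_1/8\}.$$
By (8), $H\le M_1+1+2M$ up to time $t_1$, as long as $\|u\|_\lambda\le M$. By (9), $\|u\|_\lambda$ cannot reach $M$ during this interval. Integrating (8) also gives
$$|\theta(t)-\theta(0)|^2\le t\int_0^t|\dot\theta|^2\le M_5\,t\,nY^2\qquad(t\le t_1).\tag{11}$$

**Step 5: the model approaches the target.** Write $\theta=(b,\vartheta)$, where $b$ is the output layer. In case (i), $b=\theta$. Suppose that there are $b^*$ and $\varrho>0$ such that $f_{(b^*,\vartheta)}$ is within a sufficiently small fixed $H^k$ distance of $g$ whenever $|\vartheta-\vartheta(0)|\le\varrho$. Suppose also that
$$M_5|b^*|^2Y^2\le\varrho^2R^2.\tag{12}$$
We verify these conditions in Step 7, with $|b^*|$ bounded.

Put $t_0=|b^*|^2/(nR^2)$, which tends to zero as $n\to\infty$. By (11) and (12), $|\vartheta(t)-\vartheta(0)|\le\varrho$ on $[0,t_0]$. Let $H^*$ be the value of $H$ with $b$ replaced by $Yb^*$. Since $\|\bar\rho\|_n\le\sqrt2R$ and $\|\zeta\|_n\le R/10$, we have $H^*\le3R^2$ on this interval. As $H$ is convex in $b$,
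$$\frac{\mathrm d}{\mathrm dt}|b-Yb^*|^2\le-nY^2(H-H^*).$$
The squared distance starts at $Y^2|b^*|^2$ and cannot become negative. Hence $H\le4R^2$ at some time in $[0,t_0]$.

**Step 6: the model stays there.** The middle term of (8) contributes at most $R^2$ up to time $t_1$. While $\|u\|_\lambda\le M$, the last term contributes at most $2\delta M\le R^2$ in total. Consequently $H\le6R^2$, and so $\|u\|_\lambda<6R$ by (9). This holds on $[t_0,t_1]$ and for as long afterwards as $a=1_K$.

During this period, (6) gives $|r_i|/Y\le c_1/4$ on $K$. It also gives $r_i/Y\le-5c_1/8$ for the samples outside $K$ that are not decoys. For $t\ge t_1\ge2t_0$, formula (10) yields
$$\max_{i\in K}\frac{|\xi_i|}Y\le\frac{c_1}4(1-e^{-t})+M_2t_0,\qquad\min_{i\notin K}\frac{|\xi_i|}Y\ge\frac{5c_1}{16}(1-e^{-t})-M_2t_0 .$$
For large $n$ the gap is positive, uniformly in $t\ge t_1$. By continuity, $a=1_K$ and $\|u\|_\lambda\le6R$ for all $t\ge t_1$. Now (6) gives
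$$C(f_{\theta(t)})\ge\tfrac14C(g)Y^2,\qquad f_{\theta(t)}\ge\tfrac34c_1Y\ \text{ off }D .$$
The complement of $D$ has volume $1-\kappa+s$.

**Step 7: the two model classes.** In (i), density provides one vector $b^*$ that works for all large $L$ after padding with zeros. There is no $\vartheta$, so (12) is unnecessary and we may let $Y\to\infty$.

In (ii), let $\Phi$ be the initial map computed by the layers before the last hidden layer, or the identity if there are none. It has a smooth left inverse near $\Phi(\Omega)$, so $g$ is a smooth function of $\Phi$. Shallow networks with a smooth nonpolynomial activation $\sigma$ are dense in $C^k$ on compact sets (Pinkus, 1999, Theorem 4.1). Thus a fixed finite sum $\sum_j\alpha_j\sigma(A_j\cdot\Phi+B_j)$ approximates $g$ as closely as required.

Choose $\varrho$ so that each term changes sufficiently little in $H^k$ when $(A_j,B_j)$ moves by at most $2\varrho$ and the earlier layers move by at most $\varrho$. With probability tending to one, a fixed positive fraction of the $L$ units starts within $\varrho$ of each $(A_j,B_j)$. Divide $\alpha_j$ equally among those units to define $b^*$. Then $|b^*|=O(L^{-1/2})$, so (12) allows $Y$ to be a fixed multiple of $\sqrt L$. This proves (ii). ∎

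### A.2 Proof of Theorem 3

Let $\Lambda$ be the Laplacian of the path graph, so that $C_{1,2}(f_\theta)=n\theta^\top\Lambda\theta$. The first equation of (1) becomes
$$\dot\theta=y-\theta-\xi-\tfrac\gamma2\Lambda\theta .$$
Put $p=h-m$, $\chi_i=\cosh\{(i-\frac12)\beta\}$ and $S_i=\chi_1+\dots+\chi_i$, with $S_0=0$. Then $S_i=\sinh(i\beta)/\{2\sinh(\beta/2)\}$, and the addition formulas give
$$\gamma(\chi_{i+1}-\chi_i)=S_i,\qquad\Gamma(m)=\frac{2m\chi_{p+1}}{S_p}+\frac{m(m-1)}\gamma.\tag{13}$$

**Proof of (i).** For fixed data, $F$ is coercive, so solutions are bounded. Their limit points are critical, and it suffices to bound all critical points uniformly. A critical point satisfies (2) and
$$\gamma(\Lambda\theta)_i=2a_i\xi_i .$$
Let $\tau$ be the $h$th smallest $|\xi_i|$. At least $n-h+1>m$ indices have $|\xi_i|\ge\tau$, so one of them is clean.

Suppose that $\max_i|\theta_i|\to\infty$ along a sequence of contaminations and critical points. We may fix the set $O$ of $m$ replaced indices. Divide $\theta$ and $\tau$ by $\max_i|\theta_i|$ and pass to a subsequential limit. We obtain $\theta\ne0$, $\tau\ge0$ and $a$ such that:

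- $|\gamma(\Lambda\theta)_i|\le2\tau$ for all $i$;
- for clean $i$, $\gamma(\Lambda\theta)_i=-2a_i\theta_i/(1+a_i)$, with $a_i=1$ if $|\theta_i|<\tau$;
- the clean weights $a_i$ sum to at least $p$, and some clean index has $|\theta_i|\ge\tau$.

If $\tau=0$, then $\theta$ is a nonzero constant and all clean weights vanish, which is impossible. Rescale so that $\tau=1$, and put $u_i=|\theta_i|$. Since $(\Lambda u)_i\le\operatorname{sgn}(\theta_i)(\Lambda\theta)_i$,
$$\gamma(\Lambda u)_i\le2\quad(i\in O),\qquad\gamma(\Lambda u)_i\le-a_iu_i\quad(i\notin O).\tag{14}$$

Let $v_1\ge\dots\ge v_N$ be the values $u_i<1$ at clean indices, and set $v_j=1$ for $j>N$. Put $D_j=2m-\sum_{l=1}^jv_l$. Summing (14) over all indices gives
$$2m\ge\sum_{i\notin O}a_iu_i\ge\sum_{l=1}^Nv_l+(p-N)_+ .$$
Hence $D_j\ge0$ for $0\le j\le p$.

List all indices with $u_i<1$ in decreasing order of $u_i$. For an index $i$ in the list, let $U$ consist of its predecessors and all indices with $u\ge1$. At least one edge leaves $U$, so
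$$\sum_{l\in U}(\Lambda u)_l\ge\min_Uu-u_i .$$
By (14), the drop to $u_i$ from the preceding value, or from $1$ at the start of the list, is at most $D_{j-1}/\gamma$ if $i$ is the $j$th clean index. It is at most $2|U\cap O|/\gamma$ if $i\in O$. In the latter case the counts $|U\cap O|$ are distinct elements of $\{0,\dots,m-1\}$. Therefore
$$v_j\ge\psi_j:=1-\frac1\gamma\Big\{m(m-1)+\sum_{l=0}^{j-1}D_l\Big\}\qquad(1\le j\le p).$$
For $j>N$ this holds because $\psi_j\le1$.

Define $\psi_0$ by the same formula. Then $D_j\le D_{j-1}-\psi_j$ and $\psi_j=\psi_{j-1}-D_{j-1}/\gamma$. For $W_j=D_j\chi_{p-j+1}-\psi_jS_{p-j}$, the first identity in (13) gives
$$W_j\le D_{j-1}\chi_{p-j+1}-\psi_jS_{p-j+1}=W_{j-1}.$$
Thus $0\le D_p\chi_1=W_p\le W_0=S_p\{\Gamma(m)-1\}$, contrary to $\Gamma(m)<1$. ∎

**Proof of (ii).** Let $K=\{1,\dots,h\}$.

*A bad equilibrium.* Set $\theta_i^*=\chi_i$ for $i\le p+1$, and continue by
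$$\gamma(\theta^*_{p+l+1}-\theta^*_{p+l})=(1-l/m)_+S_p .$$
Then $\theta_j^*=\Gamma(m)S_p/(2m)$ for $j\ge h$. Set $y_i^*=\theta_i^*+S_p/m$ for $p<i\le h$, and $y_i^*=0$ otherwise. By (13), $\gamma\Lambda\theta^*=(y^*-\theta^*)_K$.

Define $\xi^*$ by (2) with $a=1_K$. Its entries are $-\chi_i/2$ for $i\le p$, then $S_p/(2m)$ for $p<i\le h$, and $-\theta_h^*$ afterwards. Since $\Gamma(m)>1$,
$$|\xi_i^*|<-\xi_j^*\qquad(i\le h<j).\tag{15}$$
With $a=1_K$ frozen, the objective is a quadratic with positive definite Hessian, minimized at $(\theta^*,\xi^*)$. For responses $y'$ near $y^*$, its minimizer $(\theta',\xi')$ still satisfies (15).

*The linear dynamics.* Take responses $y=e_n+\varepsilon y'$, where $e_n$ is the last coordinate vector. Put $\hat\theta=\theta-\varepsilon\theta'$ and $z=e_n+\varepsilon\xi'-\xi$. While $a=1_K$,
$$\dot{\hat\theta}=z-\hat\theta-\tfrac\gamma2\Lambda\hat\theta,\qquad\dot z=\hat\theta-z-z_K.\tag{16}$$
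This system has a symmetric negative definite matrix.

Let $\mathcal M$ be the cone in which both $\hat\theta$ and $z$ are nonnegative and nondecreasing. Use as coordinates $\hat\theta_1$, $z_1$ and the increments $d_i=\hat\theta_{i+1}-\hat\theta_i$ and $d_i'=z_{i+1}-z_i$, with $d_0=d_n=0$. Then
$$
\begin{aligned}
\dot{\hat\theta}_1&=z_1-\hat\theta_1+\tfrac\gamma2d_1,&\dot d_i&=d_i'-d_i+\tfrac\gamma2(d_{i+1}-2d_i+d_{i-1}),\\
\dot z_1&=\hat\theta_1-2z_1,&\dot d_i'&=d_i-(1+1_{i<h})d_i'+1_{i=h}\Big(z_1+\sum_{l<h}d_l'\Big).
\end{aligned}
$$
This matrix is irreducible with nonnegative off-diagonal entries. Hence (16) maps $\mathcal M\setminus\{0\}$ into the interior of $\mathcal M$ at positive times.

Let $(\theta^0,z^0)$ solve (16) from $(0,e_n)$. The sum of all its entries is nonincreasing, so $1-z_n^0-z_h^0>0$ for $t>0$. This quantity tends to $1$, so it is bounded away from zero on every interval $[t_1,\infty)$ with $t_1>0$.

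*The start of the flow.* Suppose first that $\varepsilon=0$. Successive integration of (1) gives, as $t\downarrow0$ and uniformly in the choice of $a(t)$,
$$\xi_n\sim t,\qquad\theta_i\sim\frac{(\gamma/2)^{n-i}\,t^{n-i+1}}{(n-i+1)!},\qquad\xi_i\sim-\frac{(\gamma/2)^{n-i}\,t^{n-i+2}}{(n-i+2)!}\quad(i<n).$$
So $|\xi_i|$ increases strictly with $i$ on some interval $(0,t_1]$. Every solution therefore has $a=1_K$ there and satisfies $(\hat\theta,z)=(\theta^0,z^0)$.

Limits of solutions are solutions. Hence, for a sufficiently small fixed $\varepsilon>0$ and all $y'$ near $y^*$, every solution has $(\hat\theta,z)(t_1)\in\mathcal M$, as close to $(\theta^0,z^0)(t_1)$ as we wish. The evolution (16) preserves $\mathcal M$ and does not increase distances. Along it, for $i\le h<j<n$,
$$|\xi_i|\le z_i+\varepsilon|\xi_i'|<z_j-\varepsilon\xi_j'=|\xi_j| .$$
The lower bound on $1-z_n^0-z_h^0$ also gives $|\xi_i|<\xi_n$. Thus $a=1_K$ for all $t\ge t_1$, and $\theta(t)\to\varepsilon\theta'$.

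*Rescaling.* Replace the responses at $p+1,\dots,h$ and at $n$ by the corresponding entries of $Y(e_n+\varepsilon y^*)$. After division by $Y$, the data have the form above, with $y'\to y^*$ as $Y\to\infty$. The flow is positively homogeneous in $(y,\theta,\xi)$, and $\theta^*$ is not constant. The limiting HOV is therefore at least a constant times $Y^2$. ∎

### A.3 Proof of Corollary 2

In both constructions, the contaminated responses divided by $Y$ converge to a vector $y^\circ$. With responses $y^\circ$, every solution of (1) from the origin converges to the same point $P$. On a ball $\mathcal B$ centered at $P$, we have $\mathcal A(\xi)=\{1_K\}$, the objective is a quadratic with positive definite Hessian, and the HOV is bounded away from zero. In Theorem 2(i), these facts follow from the uniform gap in Step 6, the third inequality in (7), and linear independence.

Divide the SGSD iterates by $Y$. By homogeneity, we obtain SGSD with responses $y^\circ+o(1)$ and initial point $o(1)$. Its Monte Carlo error is a bounded, conditionally centered random matrix applied to $\theta$. Let $P_Y\to P$ be the minimizer of the corresponding quadratic. Inside $\mathcal B$, the squared distance $\Delta_t$ to $P_Y$ satisfies
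$$\mathbb E_t\Delta_{t+1}\le(1-c\omega_t)\Delta_t+c'\omega_t^2 .$$
Thus $\Delta_t+c'\sum_{l\ge t}\omega_l^2$, stopped on exit from $\mathcal B$, is a nonnegative supermartingale.

The maximal inequality gives $\varrho>0$ such that, for small $\delta$ and large $Y$, an iterate within $\varrho$ of $P$ stays in $\mathcal B$ forever with probability at least $1-\varepsilon/2$. On that event, $\Delta_t$ converges and $\sum_t\omega_t\Delta_t<\infty$ almost surely (Robbins and Siegmund, 1971). Hence the iterates converge to $P_Y$.

It remains to show that SGSD comes within $\varrho$ of $P$. The set of solutions of (1) from the origin is compact under locally uniform convergence. Each enters the open ball of radius $\varrho/2$ around $P$ and stays there, so all lie in it at a common time $t_*$.

On $[0,t_*+1]$, the interpolated SGSD paths are uniformly Lipschitz, because the updates grow at most linearly. Their accumulated Monte Carlo errors are martingales of variance $O(\delta)$. As $\delta\to0$ and $Y\to\infty$, the uniform distance of these paths from the solution set therefore tends to zero in probability. So SGSD comes within $\varrho$ of $P$ with probability at least $1-\varepsilon/2$. Undoing the scaling multiplies the HOV by $Y^2$. ∎

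### A.4 Proof of Theorem 4

Put $\eta_t=2\omega_t/n\le1/(2n)$. With $\eta=\eta_t$, one step is
$$\theta^+=\theta+\eta\sum_i(y_i-\theta-\xi_i),\qquad\xi_i^+=(1-2\eta)\xi_i+\eta(1-a_i)\xi_i+\eta(y_i-\theta).$$
Let $W=\{j+1,\dots,j+h\}$, $a^*=1_W$, $\xi_i^*=(y_i-\mu)/(1+a_i^*)$ and $v=\xi^*-\xi$. We show that the conditions
$$\xi_1<\dots<\xi_n,\qquad\theta>\mu,\qquad v_i>0\ \text{ for all }i\tag{17}$$
are preserved. The ordering is preserved because $\xi_i<\xi_l$ implies $(1-a_i)\xi_i\le(1-a_l)\xi_l$.

For $i\le j$, we have $\xi_i<y_j-\mu<0$. For $l\in W$, condition (4) gives
$$\xi_i<\xi_l<(y_{j+h}-\mu)/2<\mu-y_j<|\xi_i| .$$
Hence $a_i=0$ for $i\le j$. Also, an index $l\in W$ with $\xi_l>0$ has a smaller $|\xi_l|$ than every index outside $W$, so $a_l=1$. Consequently $a_l\xi_l\ge\xi_l$ throughout $W$. For $i>j+h$, we have $\xi_i^*>0$ and so $a_i\xi_i\ge-v_i$.

In every case $a_i\xi_i-a_i^*\xi_i^*\ge-v_i$. Since $\sum_i(y_i-\mu-\xi_i^*)=0$, we obtain
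$$v_i^+\ge(1-2\eta)v_i+\eta(\theta-\mu)>0,\qquad\theta^+-\mu=(1-n\eta)(\theta-\mu)+\eta\sum_iv_i>0 .$$
Thus (17) is invariant.

In case (i), write $Y=y_n$. The first step gives $\xi^{(1)}_i=\eta_0(y_i-\theta^{(0)})$, which is strictly increasing in $i$, and $\theta^{(1)}=\eta_0Y+O(1)$. The second step gives
$$\theta^{(2)}\ge\eta_0Y+O(1),\qquad\xi_i^{(2)}=-\eta_0\eta_1Y+O(1)\ \ (i<n),\qquad\xi_n^{(2)}\le(\eta_0+\eta_1)Y+O(1).$$
As $\xi_n^*=Y-\mu$, condition (17) holds at $t=2$ for large $Y$.

In case (ii), $\xi_i^{(0)}$ equals $r_i/2$ for the $h$ smallest $|r_i|$ and equals $r_i$ otherwise. It is strictly increasing in $i$. The bound $\theta^{(0)}>(y_j+y_{j+h})/2$ ensures that all $i\le j$ are trimmed and that all $l\in W$ with $r_l>0$ are retained. Together with $\theta^{(0)}>\mu$, this gives (17) at $t=0$. ∎

### A.5 Proof of Theorem 5

At a critical point, $r_i-\xi_i=a_i\xi_i$. Differentiating along a shift and a rescaling of the output layer gives, with $f=f_\theta$,
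$$\sum_ia_i\xi_i=0,\qquad\frac{n\lambda q}2C_{1,q}(f)=\sum_ia_i\xi_if(x_i).\tag{18}$$
Let $N=\sup_\Omega|f|$, and let $\tau$ be the $h$th smallest $|\xi_i|$. Since $m\le n-h$, some clean index has $|\xi_i|\ge\tau$. Therefore $|a_i\xi_i|\le\tau\le N+O(1)$ for all $i$, and (18) gives $C_{1,q}(f)=O(1+N^2)$. The constants do not depend on the network or the contamination.

Suppose that $N\to\infty$ along some sequence. Since $q>\max\{2,J\}$, Morrey's inequality bounds the oscillation of $f$ by $O(N^{2/q})=o(N)$. Up to a subsequence and a change of sign, $f/N\to1$ uniformly.

By (2), the clean samples contribute at most $-(h-m)N/2+o(N)$ to the first sum in (18). The outliers contribute at most $mN+o(N)$. This forces $3m\ge h$, a contradiction. Hence $N$ is bounded, and so is $C_{1,q}(f)$. ∎
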